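# A phase transition in the worst-case convergence rate of MCMC algorithms for Bayesian robit regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roy (2012) proved that a data augmentation (DA) algorithm for robit regression, under a normal prior with precision matrix $cX^TX$, is geometrically ergodic under a condition that forces $c$ to exceed the sample size $n$. We ask how large $c$ must be for the algorithm to be fast on every data set, and how slow it can be otherwise. For fixed $c$ and fixed degrees of freedom $\nu>0$, we determine the largest relaxation time over all dimensions, full rank designs, responses and prior means. There is a critical value $c_*$ that depends only on $\nu$. For $c>c_*$ the worst relaxation time is bounded by, and converges to, an explicit constant. For $c=c_*$ it has exact order $\sqrt n$. For $c<c_*$ it has exact order $e^{nH}$, with $H>0$ explicit. The critical value lies between $1/8$ and $1/4$ for all $\nu\ge1$, although the limiting probit model has no such transition. For a zero prior mean, the DA algorithm and both of Roy's sandwich algorithms have this same critical value, limiting constant and critical order, and are exponentially slow in the worst case when $c<c_*$. In that range, approximate posterior sampling is NP-hard.

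**AMS subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Data augmentation, $g$-prior, localization, phase transition, robit regression, sandwich algorithm, spectral gap.

## 1. Introduction

The robit model [1, 14] limits the influence of discordant binary responses by using a heavy-tailed link. Let $F$ and $f$ be the distribution function and density of Student's $t$ distribution with $\nu>0$ degrees of freedom. The responses $Y_1,\dots,Y_n$ are independent, with $P(Y_i=1)=F(x_i^T\beta)$. Throughout, the $n\times p$ design matrix $X$ has rank $p$, and $\beta$ has the prior $N_p(\beta_a,(cX^TX)^{-1})$, which is Zellner's $g$-prior with $g=1/c$. The posterior density is

$$
\pi(\beta)\propto e^{-c|X(\beta-\beta_a)|^2/2}\prod_{i=1}^nF(x_i^T\beta)^{y_i}\{1-F(x_i^T\beta)\}^{1-y_i}.
$$

Roy [21] studied a DA algorithm for $\pi$. He proved that it is geometrically ergodic if $\nu>2$, the two response classes overlap, and

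$$
n<\frac{c\nu}{(\nu+1)(1+2|X\beta_a|)}. \tag{1.1}
$$

Mukherjee, Khare and Chakraborty [18] later showed that, for $\nu>2$, the chain is trace class for every data set and every proper normal prior. So (1.1) is not needed for geometric ergodicity. Their theorem does not say how close to one the convergence rate can be.

Condition (1.1) suggests a different question. Does some amount of prior precision guarantee fast convergence whatever the data, and must that amount grow with $n$? For the probit link any fixed $c>0$ suffices. Following work in [20] and [12], Ascolani and Zanella [3] showed that $(2+1/c)\log(1/\epsilon)$ iterations reduce the Kullback–Leibler divergence by a factor $\epsilon$. Their argument uses log-concavity of the joint density of $\beta$ and the latent variables, which fails in the robit model.

We show that the robit algorithm has a phase transition at

$$
c_*=\max_{u\in\mathbb R}\,(\log F)''(u),
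$$

and we find its worst relaxation time on both sides of $c_*$ and at $c_*$ itself. The answer is asymptotically exact above $c_*$, and exact up to a constant factor in the other two cases. In each case a model with a single coefficient attains it, so high dimension makes the worst case no worse. The three regimes resemble those of Glauber dynamics for the Curie–Weiss model [8]. Here, however, the upper bounds must hold for all designs at once, including those with multimodal posteriors in high dimension.

Section 2 states the results for the DA algorithm, and Section 3 treats sandwich algorithms. Section 4 evaluates the bounds in examples, and Section 5 is a discussion. The proofs are in the Appendices.

## 2. The worst-case convergence rate of the Data Augmentation algorithm

### 2.1. The Data Augmentation algorithm

Replacing $(x_i,y_i)$ by $(-x_i,1-y_i)$ changes the sign of one latent variable and leaves the chain for $\beta$ unchanged. We therefore take $y_i=1$ for all $i$. Define

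$$
\ell=\log F,\qquad h=\ell'=f/F,\qquad w(u)=1+\frac{uh(u)}{\nu},\qquad U(u)=\frac{cu^2}{2}-\ell(u).
$$

Then $c_*=\max h'$ and $\pi=e^{-\Phi}$, where

$$
\Phi(\beta)=\sum_{i=1}^nU(x_i^T\beta)-c\beta_a^TX^TX\beta+\text{constant}. \tag{2.1}
$$

Let $P_u$ be the law of $(\lambda,z)$, conditioned on $z>0$, when $\lambda$ is gamma with shape and rate $\nu/2$ and $z\mid\lambda\sim N(u,1/\lambda)$. One iteration moves from $\beta$ to $\beta'$ as follows.

1. Draw $(\lambda_i,z_i)\sim P_{x_i^T\beta}$ independently. Put $Z=(\lambda,z)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.
2. Draw $\beta'$ from the normal distribution with precision $\Omega=X^T(\Lambda+cI_n)X$ and mean $\Omega^{-1}(X^T\Lambda z+cX^TX\beta_a)$.

Let $K$ be the Markov operator on $L_0^2(\pi)$, the space of square integrable functions with mean zero. It is positive and self-adjoint, and its norm is the $L^2$ convergence rate. The *relaxation time* is

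$$
T(K)=\frac1{1-\|K\|}=\sup_\varphi\frac{\operatorname{Var}\varphi(\beta)}{E\operatorname{Var}(\varphi(\beta)\mid Z)}, \tag{2.2}
$$

where $(\beta,Z)$ has the joint posterior distribution.

### 2.2. The phase transition

Let $T_n$ be the supremum of $T(K)$ over all $p\le n$, all $n\times p$ designs of rank $p$, all responses and all $\beta_a$. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants that depend only on $\nu$ and $c$. Let $\bar U$ be the greatest convex minorant of $U$.

**Theorem 1.** *Fix $\nu>0$ and $c>0$.*

*(i) If $c>c_*$, then $T_n\le\tau$ for every $n$, and $T_n\to\tau$, where*

$$
\tau=\sup_{u\in\mathbb R}\frac{c+w(u)}{c-h'(u)}\le\frac{c+1+1/(2\nu)}{c-c_*}.
$$

*(ii) If $c=c_*$, then $T_n\asymp\sqrt n$.*

*(iii) If $c<c_*$, then $T_n\asymp e^{nH}$, where $H=\max_u\{U(u)-\bar U(u)\}>0$.*

*Moreover, $\frac18<c_*<\frac18+\frac5{8\nu}$, and $c_*<\frac14$ when $\nu\ge1$.*

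No overlap condition is required, and $\nu\le2$ is allowed. The rate $1-1/\tau$ is the supremum, over the linear predictor, of the fraction of missing information [7] for one observation. That fraction is known to describe DA algorithms under a normal approximation [22]. Part (i) gives an exact bound for every $n$ and $p$.

Above $c_*$, the burn-in is also short.

**Theorem 2.** *Let $c>c_*$ and $\theta=(c-c_*)/\{c+1+1/(2\nu)\}$. For every data set, prior mean and initial distribution $\mu$,*

$$
\mathrm{KL}(\mu K\,\|\,\pi)\le(1-\theta)\,\mathrm{KL}(\mu\,\|\,\pi).
$$

*If $\beta_a=0$ and $\mu$ is the prior, then $\mathrm{KL}(\mu K^m\|\pi)\le Cn(1-\theta)^m$, where $C$ depends only on $\nu$ and $c$.*

Below $c_*$, changing the algorithm is unlikely to help in the worst case. Call a randomized algorithm an *approximate sampler* if, given $y$ and a rational design $X$, its output $\tilde\beta$ can be coupled with $\beta\sim\pi$ so that $\max_i|x_i^T(\tilde\beta-\beta)|\le1/n$ with probability at least $1/2$.

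**Theorem 3.** *Fix $\nu>0$ and $0<c<c_*$, and let $\beta_a=0$. There is no polynomial time approximate sampler unless $\mathrm{NP}=\mathrm{RP}$.*

Hardness results in the same spirit are known for Ising models under spectral constraints [9].

## 3. Sandwich algorithms

As in [21], assume in this section that $\beta_a=0$. For $\alpha=(\alpha_1,\alpha_2)\in\mathbb R^2$, let $g>0$ act on the latent variables by

$$
(\lambda,z)\mapsto(g^{\alpha_1}\lambda,\,g^{\alpha_2}z).
$$

The Haar construction of Hobert and Marchev [11] inserts a step between Steps 1 and 2, in which $Z$ is redrawn from its posterior distribution given its orbit. The two algorithms in [21] have $\alpha=(0,1)$ and $\alpha=(1,1)$. The choice $\alpha=(0,0)$ gives the DA algorithm.

The resulting operator $K_\alpha$ satisfies (2.2) with $Z$ replaced by its orbit. Hence

$$
\frac{\operatorname{Var}\varphi(\beta)}{E\{\varphi(\beta)-\psi(Z)\}^2}\le T(K_\alpha)\le T(K) \tag{3.1}
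$$

whenever $\psi$ is unchanged by separate rescalings of $\lambda$ and $z$. Let $T_n^\alpha$ be the supremum of $T(K_\alpha)$ over $p$, $X$ and $y$.

**Theorem 4.** *Fix $\nu>0$, $c>0$ and $\alpha\in\mathbb R^2$.*

*(i) If $c>c_*$, then $T_n^\alpha\le\tau$ and $T_n^\alpha\to\tau$. Theorem 2 also holds for $K_\alpha$.*

*(ii) If $c=c_*$, then $T_n^\alpha\asymp\sqrt n$.*

*(iii) If $c<c_*$, then $\kappa e^{\kappa n}\le T_n^\alpha\le Ce^{nH}$, where $\kappa,C>0$ depend only on $\nu$ and $c$.*

*The lower bounds are attained with $p=2$.*

## 4. Numerical examples

For $\nu=2$, the substitution $x=-u/\sqrt{2+u^2}$ gives

$$
h'(u)=\tfrac12(1+x)^2(1-x)(2x-1).
$$

The maximum is at $x=(5+\sqrt{57})/16$. Thus $c_*\approx0.195$, and the transition occurs at $1/c\approx5.12$.

For $\nu=7$, the usual approximation to the logit link, take $c=1$. Condition (1.1) then fails for every $n\ge1$. Theorem 1 gives $c_*<3/14$, and hence $\|K\|<18/29$ for all data sets.

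The example in [21, Section 4] has $\nu=3$ and $c=9.338$, so $\tau<1.156$. The asymptotic variance of a DA average is therefore at most $2\tau-1<1.312$ times its value under independent sampling. Since $K_\alpha$ is positive, its asymptotic variance is at least the independent sampling value. The sandwich step can thus reduce an asymptotic standard error by at most 13%. This is consistent with the nearly equal mean standard errors, 0.133 and 0.132, reported there.

## 5. Discussion

The prior precision needed for uniformly fast convergence does not grow with $n$. It also does not vanish as $\nu\to\infty$, since $c_*\to1/8$. For $c\le1/8$, the probit algorithm is therefore uniformly fast, while the robit algorithm is exponentially slow on some data sets for every finite $\nu$.

These are worst-case statements, and they do not limit the gain from a sandwich step on a particular data set with small $c$. The slow examples in Theorem 4(iii) do have a familiar form: a minority of observations with large covariates conflict with a majority that have small covariates. We have not determined the leading constants in Theorem 1(ii) and (iii), or the exact exponential rate when $\beta_a$ is restricted to be zero.

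## Appendix A: The Mills ratio of Student's $t$ distribution

In the Appendices, $\kappa$ and $C$ are positive constants that may change from line to line. Unless otherwise stated, they depend only on $\nu$ and $c$.

**Lemma 1.**

*(a) The functions $h$ and $h'$ vanish at $\pm\infty$. There are $u_*<u_0<0$ such that $h'>0$ exactly on $(-\infty,u_0)$, $h''>0$ on $(-\infty,u_*)$, $h''<0$ on $(u_*,u_0)$, and $h'''(u_*)<0$.*

*(b) The number $c_*=h'(u_*)$ satisfies the bounds in Theorem 1.*

*(c) On $(-\infty,0)$ we have $0<w<1$ and $w'>0$. On $[0,\infty)$ we have $1\le w\le1+1/(2\nu)$.*

*Proof.* The notation of this proof is local. Put $N=\nu+1$. Differentiating $h=f/F$ gives

$$
h'=-h^2-\frac{Nuh}{\nu+u^2}. \tag{A.1}
$$

So $h'<0$ on $[0,\infty)$, and $h$ and $h'$ vanish at $+\infty$. For $t>0$ set

$$
D=\nu+t^2,\quad \rho=t^2/D,\quad Q=Dh(-t)/t,\quad b=N-Q,\quad k=h'(-t).
$$

Substituting $\nu+s^2=D/v$ in $F(-t)=\int_t^\infty f(s)\,ds$ gives

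$$
\frac1Q=\frac12\int_0^1v^{\nu/2-1}\Big\{1+\frac{\nu(1-v)}{t^2}\Big\}^{-1/2}dv.
$$

Hence $Q>\nu$, $b'>0$, and $b$ increases from $-\infty$ to $1$. Let $t_0$ be the zero of $b$. By (A.1),

$$
k=\rho(1-\rho)Qb/\nu,\qquad tb'=Q\{1-\rho(2-b)\}. \tag{A.2}
$$

Thus $k>0$ exactly on $(t_0,\infty)$, and both $k$ and $h(-t)$ vanish as $t\to\infty$.

Put $A=2-b+2b^2/N$ and $\Psi=1/\rho-A$. Using (A.2), we find $tk'=N\rho^2Q\Psi/D$ and

$$
\begin{aligned}
t\Psi'/\rho&=-2(\Psi+A)(\Psi+A-1)+(1-4b/N)(N-b)(\Psi+2b^2/N)\\
&=a(t)\Psi-2P(b),
\end{aligned}
$$

where $a$ is smooth and $P(b)=2-3b+(6b^2+b^3)/N$.

If $N\ge7$, then $P$ decreases strictly on $[0,1]$ from $2$ to $7/N-1$. If $N<7$, comparison with $N=7$ shows that $P>0$ on $(0,1)$. So there is $t_1\in(t_0,\infty]$ such that $\Psi$, multiplied by a positive integrating factor, has negative derivative on $(t_0,t_1)$ and positive derivative on $(t_1,\infty)$.

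Since $k$ is positive on $(t_0,\infty)$ and vanishes at both ends, $\Psi$ is positive somewhere in this interval and negative at arbitrarily large $t$. It follows that $\Psi<0$ on $[t_1,\infty)$, and that $\Psi$ has exactly one zero $t_*$ in $(t_0,t_1)$, with $\Psi'(t_*)<0$. This proves (a), with $u_*=-t_*$ and $u_0=-t_0$.

For (b), the inequality $b'>0$ and (A.2) give $b>2-1/\rho$. At $\rho=3/4$ this yields $k>1/8$. At $t_*$ we have $b=2-1/\rho+2b^2/N$ and $0<b<1$, so

$$
c_*<\frac N\nu\Big\{(1-\rho)(2\rho-1)+\frac{2\rho(1-\rho)}N\Big\}\le\frac N\nu\Big(\frac18+\frac1{2N}\Big)=\frac{\nu+5}{8\nu}.
$$

If $\nu\ge1$, then $Qb=b(N-b)<\nu$ at $t_*$, so $c_*<1/4$.

For (c), we have $w(-t)=1-\rho Q/\nu$ and $t(\log\rho Q)'=1-\rho b>0$. Thus $\rho Q$ increases from $0$ to $\nu$. For $u\ge0$, use $uf(u)\le F(u)-1/2\le F(u)/2$. ∎

We also need some facts about $P_u$. Given $z$, the variable $\lambda$ is gamma with shape $(\nu+1)/2$ and rate $\{\nu+(z-u)^2\}/2$. So $\lambda$ is stochastically bounded by one fixed gamma variable, uniformly in $u$. Integrating the identity

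$$
\frac{\nu+1}{\nu+t^2}f(t)=f(t)+\frac{(tf(t))'}{\nu}
$$

shows that $E_u\lambda=w(u)$. The score of the family $P_u$ is $\lambda(z-u)-h(u)$. Its mean is zero, and its variance is the Fisher information

$$
J(u)=w(u)+h'(u).
$$

By Lemma 1, $J$ and $U''=c-h'$ are bounded. Note that $U''+J=c+w$.

Next we describe $U$ when $c<c_*$. By Lemma 1, $U''$ has exactly two zeros $v_1<v_2<0$, is negative only between them, and tends to $c$ at $\pm\infty$. For any slope $\sigma$, the function $U(u)-\sigma u$ has at most one local minimum in each of $(-\infty,v_1)$ and $(v_2,\infty)$, and none elsewhere. Hence $\bar U$ differs from $U$ on a single interval $(u_1,u_2)\supset[v_1,v_2]$, where it is a common tangent line.

Let $\sigma_0$ be the slope of that line, and let $W$ be $U$ minus the line. Then:

- $W\ge0$ grows quadratically and vanishes only at $u_1$ and $u_2$;
- $U''\ge\kappa$ outside $(u_1,u_2)$;
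- $W$ has a unique maximizer $u_3$ in $[u_1,u_2]$, with $W(u_3)=H$ and $W''(u_3)<0$.

When $c=c_*$ we have $\bar U=U$, and we set $H=0$. For $c\le c_*$, define

$$
B=U-\bar U,\qquad D(u,v)=\bar U(u)-\bar U(v)-\bar U'(v)(u-v),
$$

$$
G_v^+(u)=B(u)+D(u,v),\qquad G_v^-(u)=H-B(u)+D(v,u).
$$

All four functions are nonnegative. Put $\gamma=0$ if $c<c_*$, and $\gamma=1/4$ if $c=c_*$.

**Lemma 2.** *Let $c\le c_*$, and let each of $G_1,\dots,G_n$ be of the form $G_v^+$ or $G_v^-$, where $v$ may depend on $i$. For every $a\in\mathbb R^n$ and every unit vector $e\in\mathbb R^n$,*

$$
\int_{\mathbb R}\exp\Big\{-\sum_iG_i(a_i+e_it)\Big\}dt\le Cn^\gamma.
$$

*Proof.* The quantities $D(u,v)$ and $D(v,u)$ are the integrals of $|u-r|\bar U''(r)$ and $|v-r|\bar U''(r)$, respectively, over the segment joining $u$ and $v$.

Suppose that $c<c_*$, and let $d$ be the distance from $u$ to $\{u_1,u_2,u_3,v\}$. We claim that $G_v^\pm(u)\ge\kappa d^2$. For $u\in[u_1,u_2]$, this follows from the nondegeneracy of the minima and maximum of $W$. Otherwise, the part of the segment within distance $d$ of $u$ avoids $(u_1,u_2)$. There $\bar U''\ge\kappa$, which proves the claim.

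Suppose that $c=c_*$, and put $d=|u-v|$. Lemma 1 gives $U''(r)\ge\kappa\min\{(r-u_*)^2,1\}$. The middle half of the segment contains a set of length $d/4$ at distance at least $d/8$ from $u_*$. Hence $G_v^\pm(u)\ge\kappa\min(d^4,d^2)$.

In both cases it follows that $\sqrt M\int\exp(-MG_v^\pm)\,du\le CM^\gamma$ for all $v$ and all $M\ge1$. Now discard the terms with $e_i=0$, and apply Hölder's inequality with exponents $M_i=e_i^{-2}$, as Ball [5] did for sections of the cube. The integral in the lemma is at most

$$
\prod_i\Big(\sqrt{M_i}\int\exp(-M_iG_i)\,du\Big)^{1/M_i}\le C\Big(\prod_iM_i^{1/M_i}\Big)^\gamma\le Cn^\gamma.
$$

The last step is the weighted arithmetic–geometric mean inequality. ∎

## Appendix B: Proof of Theorem 1

The algorithm is equivariant under invertible linear maps of $\beta$, so in B.1 and B.2 we assume that $X^TX=I_p$.

### B.1. An information inequality

Put $\mathcal J(\beta)=\sum_iJ(x_i^T\beta)x_ix_i^T$ and $L\zeta=\Delta\zeta-\nabla\Phi\cdot\nabla\zeta$. The next lemma combines the argument behind the van Trees inequality [10] with the dual method for Poincaré inequalities used in [6]. For related connections between estimation error and Poincaré inequalities, see [13].

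**Lemma 3.** *If $E(\nabla\zeta^T\mathcal J\nabla\zeta)\le M\,E(L\zeta)^2$ for all $\zeta\in C_c^\infty(\mathbb R^p)$, then $T(K)\le1+M$.*

*Proof.* Let $S=\nabla_\beta\log\pi(Z\mid\beta)$, and set

$$
R=L\zeta+S\cdot\nabla\zeta=\frac{\operatorname{div}_\beta\{\pi(\beta,Z)\nabla\zeta\}}{\pi(\beta,Z)}.
$$

The second expression shows that $E(R\mid Z)=0$. Given $\beta$, the score $S$ has mean zero and covariance $\mathcal J$. Hence $E(R\mid\beta)=L\zeta$ and $ER^2\le(1+M)E(L\zeta)^2$. For $\varphi\in L_0^2(\pi)$, the Cauchy–Schwarz inequality gives

$$
\{E(\varphi L\zeta)\}^2=\big[E\{(\varphi-E(\varphi\mid Z))R\}\big]^2\le(1+M)\,E(L\zeta)^2\,E\operatorname{Var}(\varphi\mid Z).
$$

For smooth $\Phi$, the operator $L$ is essentially self-adjoint on $C_c^\infty(\mathbb R^p)$ [4, Section 3.2]. The kernel of its closure consists of the constants, so the functions $L\zeta$ are dense in $L_0^2(\pi)$. Let $L\zeta\to\varphi$ and use (2.2). ∎

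If $c>c_*$, then $J\le(\tau-1)U''$, so $\mathcal J\preceq(\tau-1)\nabla^2\Phi$. Integration by parts gives Bochner's identity

$$
E(L\zeta)^2=E\|\nabla^2\zeta\|_{\rm HS}^2+E(\nabla\zeta^T\nabla^2\Phi\,\nabla\zeta).
$$

Lemma 3 now yields $T(K)\le\tau$. The stated bound on $\tau$ follows from Lemma 1(c).

For general $c$, suppose that $\operatorname{Var}\zeta\le C_PE|\nabla\zeta|^2$ on $C_c^\infty$. Since $E|\nabla\zeta|^2=-E\{(\zeta-E\zeta)L\zeta\}$, we get $E|\nabla\zeta|^2\le C_PE(L\zeta)^2$. Also $\mathcal J\preceq(\sup J)I_p$. Therefore

$$
T(K)\le1+C_P\sup J. \tag{B.1}
$$

### B.2. The upper bounds for $c\le c_*$

By (B.1), it suffices to show that we may take $C_P=Cn^{2\gamma}e^{nH}$. We reduce this to line segments, an idea that goes back to [19]. Two published results are needed.

*Localization* [15, Lemma 2.5]. Suppose that $g_1$ and $g_2$ are lower semicontinuous and integrable on $\mathbb R^p$, with positive integrals. Then there are $a,b\in\mathbb R^p$ and an affine function $l\ge0$ on $[0,1]$ such that

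$$
\int_0^1l(t)^{p-1}g_j((1-t)a+tb)\,dt>0,\qquad j=1,2.
$$

*Hardy's inequality* [17]. For a positive weight $\varrho$ on $(t_0,t_1)$ and an absolutely continuous function $q$,

$$
\int_{t_0}^{t_1}\{q-q(t_0)\}^2\varrho\le4\sup_{t_0<s<t_1}\Big(\int_s^{t_1}\varrho\int_{t_0}^s\frac1\varrho\Big)\int_{t_0}^{t_1}q'^2\varrho.
$$

Consider a nondegenerate segment, parametrized by arc length $t$, with weight $\varrho=l^{p-1}\pi$. Along it the linear predictors are $\eta_i(t)=a_i+e_it$, and $|e|=1$ because $X^TX=I_p$. By (2.1),

$$
\varrho(t)=\exp\Big\{-\Gamma(t)-\sum_iB(\eta_i(t))\Big\},
$$

where $\Gamma-\sum_i\bar U(\eta_i)$ is convex. Let $t_0$ minimize $\Gamma$ on the segment, and let $t_1$ be the right endpoint. The right derivative of $\Gamma$ is nonnegative on $[t_0,t_1)$, so

$$
\Gamma(t)-\Gamma(s)\ge\sum_iD(\eta_i(t),\eta_i(s)),\qquad t_0\le s\le t<t_1.
$$

Fix $s\in(t_0,t_1)$. This inequality and Lemma 2 give

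$$
\int_s^{t_1}\varrho\le e^{-\Gamma(s)}\int\exp\Big\{-\sum_iG^+_{\eta_i(s)}(\eta_i(t))\Big\}dt\le Cn^\gamma e^{-\Gamma(s)},
$$

$$
\int_{t_0}^s\frac1\varrho\le e^{\Gamma(s)+nH}\int\exp\Big\{-\sum_iG^-_{\eta_i(s)}(\eta_i(t))\Big\}dt\le Cn^\gamma e^{\Gamma(s)+nH}.
$$

The same argument applies to the left of $t_0$. By Hardy's inequality, the probability measure $\mu\propto\varrho$ satisfies

$$
\operatorname{Var}_\mu q\le A_nE_\mu q'^2,\qquad A_n=Cn^{2\gamma}e^{nH}. \tag{B.2}
$$

Now let $\varphi$ be a function in $C_c^\infty$ minus one of its medians under $\pi$. For $\epsilon>0$, put $q=(\varphi-\epsilon)_+$, and suppose that $Eq^2>3A_nE|\nabla\varphi|^2$. Apply localization to

$$
g_1=(1_{\{\varphi<\epsilon\}}-1/3)\pi,\qquad g_2=(q^2-3A_n|\nabla\varphi|^2)\pi.
$$

These functions cannot both be positive at one point, so the resulting segment is nondegenerate. On it, $\mu(q=0)>1/3$ and $E_\mu q^2>3A_nE_\mu|\nabla\varphi|^2$. By the Cauchy–Schwarz inequality,

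$$
\operatorname{Var}_\mu q\ge\mu(q=0)E_\mu q^2>A_nE_\mu|\nabla\varphi|^2.
$$

This contradicts (B.2). Letting $\epsilon\downarrow0$, and treating $-\varphi$ in the same way, we obtain $E\varphi^2\le6A_nE|\nabla\varphi|^2$. So we may take $C_P=6A_n$.

### B.3. The lower bounds

Take $p=1$, $x_i=1$ and $\beta_a=\sigma/c$. Then $\pi(\beta)\propto\exp[-n\{U(\beta)-\sigma\beta\}]$. Given $Z$, the variable $\beta$ is normal with variance $1/\{n(c+\bar\lambda)\}$, where $\bar\lambda$ is the average of the $\lambda_i$. The Gaussian Poincaré inequality and (2.2) give, for Lipschitz $\varphi$,

$$
T(K)\ge cn\operatorname{Var}\varphi\,/\,E\varphi'^2. \tag{B.3}
$$

For (i), fix $u$ and let $\sigma=U'(u)$. Laplace's method shows that $\beta\to u$ in probability and $n\operatorname{Var}\beta\to1/U''(u)$. Hence $\bar\lambda\to w(u)$ in probability. Taking $\varphi(\beta)=\beta$ in (2.2), and using bounded convergence, gives

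$$
\liminf T_n\ge\frac{c+w(u)}{U''(u)}.
$$

Now take the supremum over $u$.

For (ii), let $\sigma=U'(u_*)$. We have $U''(u_*)=U'''(u_*)=0<U''''(u_*)$, so Laplace's method gives $\operatorname{Var}\beta\asymp n^{-1/2}$. By (B.3), $T_n\ge\kappa\sqrt n$.

For (iii), let $\sigma=\sigma_0$, so that $\pi\propto e^{-nW}$. The normalizing integral has order $n^{-1/2}$, and each of the two wells has probability bounded away from zero. Let $\varphi$ rise linearly from $0$ to $1$ on $[u_3,u_3+n^{-1/2}]$ and be constant on either side. On this interval $W\ge H-C/n$. Thus $E\varphi'^2\le Cne^{-nH}$, while $\operatorname{Var}\varphi\ge\kappa$. By (B.3), $T_n\ge\kappa e^{nH}$. ∎

## Appendix C: Proof of Theorem 2

Transport maps were used in [2] to prove entropy contraction for Gibbs samplers under joint log-concavity. Here we transport only $\beta$.

Assume that $\mathrm{KL}(\mu\|\pi)<\infty$. Since $\pi$ has Gaussian tails, $\mu$ has a density with finite second moment and finite entropy. Let $(\beta,\beta^*)$ be the optimal coupling of $\mu$ and $\pi$ for quadratic cost, and let $\mu_\theta$ be the law of $\beta^\theta=(1-\theta)\beta+\theta\beta^*$. McCann's displacement convexity theorem [16] states that

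$$
\int\mu_\theta\log\mu_\theta\le(1-\theta)\int\mu\log\mu+\theta\int\pi\log\pi.
$$

Draw $Z$ from $\pi(\cdot\mid\beta)$, and compare the law of $(\beta^\theta,Z)$ with the joint posterior. Data processing, the chain rule and convexity of the divergence give

$$
\begin{aligned}
\mathrm{KL}(\text{law of }Z\,\|\,\pi_Z)&\le\mathrm{KL}(\mu_\theta\|\pi)+E\sum_i\mathrm{KL}(P_{x_i^T\beta}\|P_{x_i^T\beta^\theta})\\
&\le(1-\theta)\mathrm{KL}(\mu\|\pi)+E\sum_ir\big(x_i^T\beta,\;x_i^T(\beta^*-\beta)\big),
\end{aligned}
$$

where $\pi_Z$ is the posterior law of $Z$ and

$$
r(u,d)=U(u+\theta d)-(1-\theta)U(u)-\theta U(u+d)+\mathrm{KL}(P_u\|P_{u+\theta d}).
$$

Since $E_u\lambda=w(u)$ and $E_u\{\lambda(z-u)\}=h(u)$,

$$
\mathrm{KL}(P_u\|P_{u+\theta d})=\tfrac12w(u)\theta^2d^2-\theta d\,h(u)+\ell(u+\theta d)-\ell(u).
$$

Using $\ell''\le c_*$, we obtain

$$
\begin{aligned}
r(u,d)/\theta&=\tfrac12d^2\{\theta(c+w(u))-c\}+\ell(u+d)-\ell(u)-d\,h(u)\\
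&\le\tfrac12d^2\{\theta(c+w(u))-c+c_*\}\le0.
\end{aligned}
$$

Step 2 cannot increase the divergence, and neither can a sandwich step. This proves the contraction for $K$ and for every $K_\alpha$.

Finally, let $\mu$ be the prior with $\beta_a=0$. The marginal likelihood is at most one, so $\mathrm{KL}(\mu\|\pi)\le-\sum_iE_\mu\ell(x_i^T\beta)$. This is at most $Cn$, because $h$ is bounded and $E_\mu(x_i^T\beta)^2\le1/c$. ∎

## Appendix D: Proof of Theorem 3

We reduce from the following NP-complete problem [23]: given triples of Boolean variables, decide whether some assignment makes exactly one variable true in each triple.

Introduce one real coordinate $\eta_j$ for each variable, and two further coordinates $\eta_-$ and $\eta_+$, making $N$ in all. Let $V\subset\mathbb R^N$ be the subspace on which

$$
\eta_i+\eta_j+\eta_k=2\eta_-+\eta_+\quad\text{for every triple }\{i,j,k\}. \tag{D.1}
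$$

With $W$ as in Appendix A, put $d=u_2-u_1$ and

$$
\mathcal E(\eta)=\sum_jW(\eta_j)-\delta(\eta_+-\eta_-),
$$

where the sum is over all $N$ coordinates. We have $|\eta_+-\eta_-|\le C\{1+\sum_jW(\eta_j)\}$. So, for small $\delta>0$, we have $|\eta|^2\le C\{N+\mathcal E(\eta)\}$, and $\mathcal E(\eta)\le0$ implies $\sum_jW(\eta_j)\le C\delta$. Fix $\delta$, depending only on $\nu$ and $c$, so small that this last bound puts every coordinate within $d/8$ of $\{u_1,u_2\}$.

Suppose that $\eta\in V$ and $\mathcal E(\eta)\le-\delta d/2$. Then $\eta_+-\eta_-\ge d/2$, so $\eta_-$ is near $u_1$ and $\eta_+$ is near $u_2$. The rounding errors in (D.1) total at most $6d/8<d$. Hence exactly one member of each triple is near $u_2$, and rounding gives a satisfying assignment. Conversely, a satisfying assignment gives a point $\eta^\circ\in V\cap\{u_1,u_2\}^N$ with $\mathcal E(\eta^\circ)=-\delta d$.

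We now construct the design. Write $\eta_j=a_j^T\beta$ using a rational basis of $V$. Let $\sigma_j=\sigma_0$ for the Boolean variables, and $\sigma_\pm=\sigma_0\pm\delta$. Put $M=N^2$, and let $s_j$ be a multiple of $1/M$ within $1/M$ of $\sigma_j/h(0)$. For each $j$, include $M$ copies of the row $a_j^T$ and $M^2$ copies of $(s_j/M)a_j^T$. All responses equal one. Since $U''$ is bounded,

$$
M^2U(s_j\eta_j/M)=M^2U(0)-M\sigma_j\eta_j+O(1+\eta_j^2).
$$

The posterior density of $\eta$ on $V$ is therefore proportional to $\exp\{-M\mathcal E+O(N+\mathcal E)\}$.

For large $N$, the integral of this function over $\{\mathcal E>-\delta d/2\}$ is at most

$$
e^{M\delta d/2+CN}\int_Ve^{-\mathcal E}\le e^{M\delta d/2+C'N}.
$$

If the instance is satisfiable, then $\mathcal E\le-3\delta d/4$ on a ball in $V$ of fixed radius about $\eta^\circ$. The total integral is then at least $e^{3M\delta d/4-CN\log N}$. Thus $\pi(\mathcal E\le-\delta d/2)\to1$ as $N\to\infty$, uniformly over satisfiable instances.

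Run the sampler, and round its coordinates at a fixed rational number within $d/8$ of $(u_1+u_2)/2$. For large satisfiable instances this gives a satisfying assignment with probability at least $1/3$. The three values $\sigma_j/h(0)$ need not be computed. We try all $O(M^3)$ grid choices in a fixed bounded set, and accept only after verifying an assignment. This is a polynomial time algorithm with one-sided error. ∎

## Appendix E: Proof of Theorem 4

The upper bounds follow from (3.1) and Theorem 1. The entropy statement was proved in Appendix C.

For the lower bounds, fix an integer $k$ and a number $\epsilon$, to be chosen below, and put $m=\lfloor n/(k+2)\rfloor$. Use $m$ rows $(1,1)$, $m$ rows $(1,-1)$ and $km$ rows $(\epsilon,0)$. Any remaining rows are zero. With $\beta=(s,r)$, the posterior is proportional to $e^{-m\Phi_0}$, where

$$
\Phi_0(s,r)=U(s+r)+U(s-r)+kU(\epsilon s).
$$

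Let $\bar\lambda_\pm$ and $\bar b_\pm$ be the averages of $\lambda_i$ and $\lambda_iz_i$ over the first and second groups. Given $\beta$, these are averages of independent variables with locally bounded variances. Their means are $w(s\pm r)$ and $b(s\pm r)$, where $b(u)=h(u)+uw(u)>0$.

When $c\ge c_*$, we can place the mode at $(u,0)$ for any given $u$. The map $\epsilon\mapsto\epsilon U'(\epsilon u)$ has derivative $-h(0)\ne0$ at zero. So, for large $k$, there is $\epsilon=O(1/k)$ with $k\epsilon U'(\epsilon u)=-2U'(u)$. Then $(u,0)$ is the unique minimizer of the strictly convex function $\Phi_0$.

*Proof of (i).* Fix $u$, choose $k$ and $\epsilon$ as above, and write $w=w(u)$ and $b=b(u)$. By Laplace's method, $s\to u$ in probability and $\sqrt m\,r\Rightarrow N(0,1/\{2U''(u)\})$. Consequently $\bar\lambda_\pm\to w$ and $\bar b_\pm\to b$ in probability, and both $\bar\lambda_+-\bar\lambda_-$ and $\bar b_+-\bar b_-$ are $O_P(m^{-1/2})$.

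Given $Z$, the vector $\Omega\beta-X^T\Lambda z$ is $N(0,\Omega)$. Its second coordinate divided by $\sqrt m$ is

$$
\xi=\sqrt m\,\big\{(\bar\lambda_+-\bar\lambda_-)s+(\bar\lambda_++\bar\lambda_-+2c)r-(\bar b_+-\bar b_-)\big\}.
$$

Hence $\xi\Rightarrow N(0,2(c+w))$. The statistic

$$
\psi=\frac{\sqrt m}{2(c+w)}\Big\{b\log\frac{\bar b_+}{\bar b_-}-uw\log\frac{\bar\lambda_+}{\bar\lambda_-}\Big\}
$$

is unchanged by rescaling $\lambda$ or $z$, and

$$
\sqrt m\,r-\psi=\frac{\xi}{2(c+w)}+o_P(1).
$$

Truncate both $\sqrt m\,r$ and $\psi$ to $[-A,A]$. Their difference is then at most $\min(|\sqrt m\,r-\psi|,2A)$ in absolute value, so its second moment has upper limit at most $1/\{2(c+w)\}$. Apply (3.1), let $m\to\infty$, and then let $A\to\infty$. This gives $\liminf T_n^\alpha\ge(c+w)/U''(u)$. Take the supremum over $u$.

*Proof of (ii).* Place the mode at $(u_*,0)$. Since $U'(u_*)<0$, we have $\epsilon\ne0$. Take $k$ large enough that $\epsilon\ne1$. On a small neighborhood $\mathcal N$ of the mode,

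$$
\Phi_0(s,r)-\Phi_0(u_*,0)=D(s+r,u_*)+D(s-r,u_*)+kD(\epsilon s,\epsilon u_*)\asymp(s-u_*)^2+r^4.
$$

By convexity, $\pi(\mathcal N^c)$ is exponentially small. It follows that $E(r^21_{\mathcal N})\ge\kappa m^{-1/2}$. Put

$$
\varphi=\frac{w(s+r)-w(s-r)}{w(s+r)+w(s-r)},\qquad\psi=\frac{\bar\lambda_+-\bar\lambda_-}{\bar\lambda_++\bar\lambda_-}.
$$

By symmetry $E\varphi=0$. Since $w'(u_*)>0$, we have $|\varphi|\ge\kappa|r|$ on $\mathcal N$. Hence $\operatorname{Var}\varphi\ge\kappa m^{-1/2}$.

Also $|\varphi-\psi|\le2$ everywhere, and $|\varphi-\psi|\le C\sum_\pm|\bar\lambda_\pm-w(s\pm r)|$ on $\mathcal N$. So $E(\varphi-\psi)^2\le C/m$, and (3.1) gives $T_n^\alpha\ge\kappa\sqrt n$.

*Proof of (iii).* Take $\epsilon=2\sigma_0/\{kh(0)\}$. Until $k$ is fixed below, the constants do not depend on it. Since $U''$ is bounded, we have, up to an additive constant,

$$
\Phi_0=W(s+r)+W(s-r)+O(s^2/k).
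$$

For large $k$, this is at least $\{W(s+r)+W(s-r)\}/2-C/k$.

In the coordinates $(s+r,s-r)$, let $\mathcal N$ be the union of four small closed squares of equal size, centered at the points of $\{u_1,u_2\}^2$. Let $\mathcal A$ be the square centered at $(u_2,u_1)$. The estimates for $\Phi_0$ and the symmetry in $r$ give, for all sufficiently large $m$,

$$
e^{-Cm/k}\le\pi(\mathcal A)\le\tfrac12,\qquad\pi(\mathcal N^c)\le e^{-\kappa m+Cm/k}.
$$

Since $u_1<0$ and $u_1<u_2$, Lemma 1(c) gives $w(u_1)<w(u_2)$. Fix $\vartheta\in(1,w(u_2)/w(u_1))$. Take the squares small enough that $w(s+r)/w(s-r)$ exceeds $\vartheta$ on $\mathcal A$ and is less than $\vartheta$ on the other three squares.

Put $\varphi=1_{\mathcal A}$ and $\psi=1\{\bar\lambda_+>\vartheta\bar\lambda_-\}$. The $\lambda_i$ have a uniformly bounded exponential moment, so Bernstein's inequality gives $P(\psi\ne\varphi\mid\beta)\le4e^{-\kappa m}$ on $\mathcal N$. By (3.1),

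$$
T(K_\alpha)\ge\tfrac1{10}\,e^{(\kappa-C/k)m}.
$$

Fixing $k>2C/\kappa$ completes the proof. ∎
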